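# The Price of Imperfect Rationality in Learning by Lottery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dance and Zoeter showed that lotteries let a seller learn optimally at a vanishing cost in revenue, provided that buyers are perfectly rational. We determine what can be achieved when each buyer may take any option whose surplus is within $\epsilon$ of the best. For $T$ buyers and a fixed number $n\ge3$ of items, the minimax regret is $\Theta(T\sqrt\epsilon+T^{1-1/n})$. For two items the same holds up to a factor $\log^{3/2}T$ in the second term. The policy attaining this rate is deterministic, incentive compatible and prior-free, and its menus are finite. Its guarantee holds for every sequence of valuations, and each buyer who deviates by more than $\epsilon$ adds at most one to the bound. The main tool is an entropic smoothing of menus, under which an approximately optimal choice yields an error bar for the revenue of every other menu.

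## 1 INTRODUCTION

A seller who offers a menu of lotteries learns from the choices that buyers make. The hopeful mechanism (HM) of Dance and Zoeter [1] mixes the myopically best menu with a strictly incentive compatible (IC) menu of weight $\kappa$, so that each choice reveals a valuation. Their main theorem states that HM becomes an optimal IC learning policy as $\kappa\to0$. They also observe that buyers can then mislead the seller almost for free. They therefore pose a robust problem, in which buyers may sacrifice surplus $\epsilon$, and give a heuristic for it.

For one item and exact best responses, posted prices have regret of order $T^{2/3}$ [2], while very small menus achieve $\sqrt T$, both up to logarithms [3]; see also [4]. For several items with correlated values, there are guarantees for learning from samples [5, 6] and for online learning against exact best responses [7]. For $n\ge3$, the revenue continuity theorem of [8], combined with the Wasserstein convergence rate of empirical distributions, gives regret $O(T^{1-1/(2n)})$ when valuations are observed.

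Approximate best responses have been treated for strongly concave utilities [9] and for posted prices [10], and corrupted feedback for posted prices in [11]. When the valuation distribution is known, a uniform discount limits the damage from $\epsilon$-deviations to $O(\sqrt\epsilon)$ per buyer. This argument is attributed to Nisan in [12]; see also [8, 13]. It protects current revenue, but it does not protect the data from which later menus are learned. We know of no earlier result giving the optimal regret for learning multi-item mechanisms from approximately rational buyers.

**Contributions**

Section 2 introduces the entropic price experiment (EPE). It changes a menu very little, yet an approximately optimal choice confines the buyer's valuation to a known region on which the menu's surplus function is nearly affine.

Section 3 uses EPE to construct the *wary mechanism* (WM). Our main result, Theorem 1, is that WM has regret $O(T\sqrt\epsilon+L(T))$, where
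$$L(T):=T^{1-1/n}\quad(n\ge3),\qquad L(T):=\sqrt T\log^{3/2}(2T)\quad(n=2).$$
Thus, for every prior at once, WM facing deviating buyers comes within this amount of the optimal revenue that HM obtains from truthful buyers.

Section 4 proves a lower bound of order $T\sqrt\epsilon+T^{1-1/n}$. For $n\ge3$, deviations therefore leave the order of the regret unchanged exactly when $\epsilon=O(T^{-2/n})$. We also show that HM can lose $\Omega(T\epsilon^{1/3})$ however $\kappa$ is tuned.

Our objective is the seller's revenue, which is one case of the weighted welfare in [1]. Optimality is meant in the minimax sense, up to constants. Throughout, $n\ge2$ is fixed, and $c,C$ denote positive constants that depend only on $n$ and may change from line to line.

## 2 ENTROPIC PRICE EXPERIMENT (EPE)

Valuations lie in $X:=[0,1]^n$. A *lottery* $(z,p)$ consists of allocation probabilities $z\in Z:=\{z\ge0:\sum_i z_i\le1\}$ and a price $p\in\mathbb R$. A *menu* $M$ is a compact set of lotteries containing $(0,0)$. Its *surplus function* is
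$$u(y):=\max_{(z,p)\in M}(z\cdot y-p),\qquad y\in\mathbb R^n .$$
A lottery of $M$ is an *$\epsilon$-best response* at $v$ if $z\cdot v-p\ge u(v)-\epsilon$.

Let $\mathcal U$ be the set of surplus functions of convex menus $M\subseteq Z\times[0,1]$. Superposing menus averages their surplus functions, so $\mathcal U$ is convex.

Fix $u\in\mathcal U$, a corresponding menu $M$, and $\tau\in(0,1)$. Let $\mu$ be the uniform probability measure on $M$ within its affine hull. Define
$$\Phi(y):=\tau\log\int\exp\big((z\cdot y-p)/\tau\big)\,d\mu .$$
This is the log-Laplace transform underlying the entropic barrier of Bubeck and Eldan [14]. Let $\mu_y$ be the probability measure proportional to $\exp((z\cdot y-p)/\tau)\,d\mu$, and let $(\bar z(y),\bar p(y))\in M$ be its mean. Then $\Phi$ is convex and $\nabla\Phi=\bar z$.

The lottery with *label* $y\in X$ has allocation $\bar z(y)$ and price
$$\tilde p(y):=\bar z(y)\cdot y-\Phi(y)-\rho,\qquad \rho:=\tau\big((n+1)\log(1/\tau)+4\big).$$
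The rebate $\rho$ may make a price slightly negative, which the constraints of [1] permit. A buyer with valuation $v$ obtains surplus $\Phi(v)+\rho-D(v,y)$ from label $y$, where
$$D(v,y):=\Phi(v)-\Phi(y)-\bar z(y)\cdot(v-y)\ge0 .$$

To obtain a finite menu we borrow the device of Dudley's polytope approximation [15]. Take a maximal set of labels for which the points $y+\bar z(y)$ are pairwise at least $\sqrt{\tau/(32n)}$ apart. The menu $\mathrm{EPE}(u,\tau)$ consists of their lotteries and $(0,0)$. By a volume bound it has at most $C\tau^{-n/2}$ entries.

We first check that EPE stays close to $M$. Part (i) below is a known estimate from simulated annealing [16].

**Lemma 1** *(i) For every $y\in\mathbb R^n$, the lottery $(\bar z(y),\bar p(y))$ is an $(n+1)\tau$-best response in $M$ at $y$.*

*(ii) For $y\in X$, we have $\Phi(y)+\rho\ge\tau$ and $\bar p(y)-(n+1)\tau-\rho\le\tilde p(y)\le1$.*

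**Proof.** The function $\Gamma(z,p):=u(y)-z\cdot y+p$ is affine, nonnegative on $M$, and zero at some point of $M$. Let $I(s):=\int\exp(-s\Gamma)\,d\mu$. Contracting $M$ towards that point by a factor $\theta\in(0,1]$ gives $I(s)\ge\theta^{n+1}I(\theta s)$. Hence $s^{n+1}I(s)$ is nondecreasing. Its logarithmic derivative at $s=1/\tau$ is $(n+1)\tau-\mathbb E_{\mu_y}\Gamma$, which proves (i).

For $y\in X$ we have $\Gamma\le3$, so $1\ge I(1/\tau)\ge\tau^{n+1}I(1)\ge\tau^{n+1}\exp(-3)$. Since $\Phi(y)=u(y)+\tau\log I(1/\tau)$, we get
$$u(y)+\tau-\rho\le\Phi(y)\le u(y).$$
Now (ii) follows from $u\ge0$ and $\bar p-(n+1)\tau\le\bar z\cdot y-u(y)\le\bar p\le1$. □

Next we describe what a choice reveals. Let $\Sigma_y$ be the covariance of $z$ under $\mu_y$, and set
$$H_y:=\Sigma_y/\tau^2+\mathrm{Id}/(8n^2).$$
Let $a_1,\dots,a_n$ be the columns of $\frac12H_y^{-1/2}$. These vectors describe a regularized Dikin ellipsoid, an object used for bandit exploration in [17]. They satisfy $a_i^\top H_ya_i=1/4$, so $|a_i|\le\sqrt2\,n$ and $y\pm a_i\in[-2n,2n]^n$. Define
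$$S_y(f):=\sum_{i=1}^n\big[f(y+a_i)+f(y-a_i)-2f(y)\big].$$
This functional is linear in $f$ and nonnegative for convex $f$.

**Lemma 2** *(i) For every label $y$, $S_y(u)\le2n(n+2)\tau$.*

*(ii) Suppose $\epsilon\le\tau/(128n)$. Every $\epsilon$-best response in $\mathrm{EPE}(u,\tau)$ at $v\in X$ is a labelled lottery. If $y$ is any label of it and $d:=v-y$, then every convex $f$ satisfies*
$$f(y+d)+f(y-d)-2f(y)\le S_y(f).$$

**Proof.** For a vector $a$, let $g(t):=D(y+ta,y)/\tau$ and $\sigma^2:=g''(0)=a^\top\Sigma_ya/\tau^2$. The derivatives $g''(t)$ and $g'''(t)$ are the variance and third central moment of $z\cdot a/\tau$ under the log-concave measure $\mu_{y+ta}$.

A centred real log-concave variable $\xi$ satisfies $|\mathbb E\xi^3|\le2(\mathbb E\xi^2)^{3/2}$ [14, Lemma 2]. So either $\sigma=0$ and $g\equiv0$, or
$$t\mapsto g''(t)^{-1/2}\ \text{ is 1-Lipschitz.}\tag{1}$$

For (i), take $a=a_i$. Then $\sigma\le1/2$, so (1) gives $g''\le1$ on $[-1,1]$. Consequently
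$$(\bar z(y+a)-\bar z(y-a))\cdot a=\tau(g'(1)-g'(-1))\le2\tau .$$
Lemma 1(i) at $y\pm a$ gives $u(y\pm a)\le u(y)\pm\bar z(y\pm a)\cdot a+(n+1)\tau$. Add these two inequalities and sum over $i$.

For (ii), maximality supplies a label $y'$ in the menu with $|v-y'+\bar z(v)-\bar z(y')|^2\le\tau/(32n)$. Since $x\cdot x'\le|x+x'|^2/4$,
$$D(v,y')\le D(v,y')+D(y',v)=(v-y')\cdot(\bar z(v)-\bar z(y'))\le\frac{\tau}{128n}.$$
An $\epsilon$-best response therefore has surplus at least $\Phi(v)+\rho-\tau/(64n)$, which is positive by Lemma 1(ii). So it has a label $y$, and $D(v,y)\le\tau/(64n)$.

Now take $a=d$. By (1),
$$\frac1{64n}\ge g(1)=\int_0^1(1-t)g''(t)\,dt\ge\frac{\sigma^2}{2(1+\sigma)^2}.$$
This forces $\sigma\le1$, and then $\sigma^2\le1/(8n)$. As $|d|^2\le n$, we obtain $d^\top H_yd\le1/(4n)$.

The coefficients of $d$ in the basis $(a_i)$ form the vector $2H_y^{1/2}d$. Its Euclidean norm is at most $n^{-1/2}$, so its $\ell_1$ norm is at most one. Thus $d$ lies in the convex hull of the $\pm a_i$. The claim follows because $a\mapsto f(y+a)+f(y-a)-2f(y)$ is convex, even and nonnegative. □

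The region containing $v$ may be large. What matters is that $S_y(f)$ is an observable error bar for *any* surplus function $f$, that it is linear in $f$, and that it is small for the menu in use.

## 3 OPTIMAL ROBUST IC LEARNING

**Model Definition.** At each time $t=1,\dots,T$, the seller offers an IC and individually rational (IR) mechanism with allocations in $Z$. A menu defines such a mechanism by assigning each report a best lottery. A buyer with valuation $v_t\in X$ makes a report or leaves, and pays $p_t$.

The buyer is *$\epsilon$-rational* if the resulting surplus is within $\epsilon$ of the truthful surplus. Subject to this, the deviation may depend arbitrarily on $v_t$, the mechanism, the history and the seller's policy. This is the deviation set proposed in [1, Section 4]. For now each buyer comes once.

Let $\mathrm{OPT}(P)$ be the supremum of the expected revenue of IC and IR mechanisms from a truthful buyer with distribution $P$. For iid valuations, the *regret* is
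$$T\cdot\mathrm{OPT}(P)-\mathbb E\sum_t p_t .$$
Under any prior, HM earns at most $T\,\mathbb E[\mathrm{OPT}(P)]$ from truthful buyers, and it approaches this value as $\kappa\to0$ when the prior is concentrated on one $P$. Hence worst-case regret is also the worst-case shortfall, over all priors, from the optimal revenue in [1, Theorem 1].

**Discounts and Scores.** For $w\in\mathcal U$ and $h<1$, multiplying all prices by $1-h$ gives the surplus function
$$w[h](y):=\max_{(z,p)}\big(z\cdot y-(1-h)p\big)=(1-h)\,w\big(y/(1-h)\big).$$
This is linear in $w$ and jointly convex in $(y,h)$. It is nondecreasing and 1-Lipschitz in $h$. Also $w[h]\in\mathcal U$ when $h\ge0$.

Fix an integer $K\ge1$, and put $\eta:=2^{-K-1}$ and $h_k:=2^k\eta$ for $0\le k\le K$. For $1\le k\le K$ let
$$\gamma_k:=\frac1{k(k+1)}\quad(n\ge3),\qquad\gamma_k:=\frac1K\quad(n=2).$$
Set $q_k:=2^{-k}\gamma_k$ for $k\ge2$ and $q_1:=1-\sum_{k\ge2}q_k$. The $\gamma_k$ are nonincreasing, and
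$$\sum_k\gamma_k\le1,\qquad q_1\ge\tfrac12,\qquad q_kh_k\ge\gamma_k\eta,\qquad\sum_kq_kh_k\le3\eta.\tag{2}$$

After a buyer chooses label $y$ from an EPE, define for every $w\in\mathcal U$ and $1\le k\le K$
$$m_k(w):=\frac{w[h_k](y)-w[h_{k-1}](y)}{h_k-h_{k-1}},\qquad e(w):=\frac{S_y(w[2\eta])}{\eta}.$$
Then $0\le m_1\le\dots\le m_K\le1$ and $e\ge0$. The two *scores* are
$$G:=m_1+e,\qquad A:=e+\sum_kq_k(m_k-m_1).$$
Both are nonnegative and linear in $w$. If the buyer chooses $(0,0)$, all of these functionals are set to zero.

The score $G$ will be an optimistic estimate of revenue. The score $A$ will pay for the variance of the learning algorithm.

**Wary Mechanism (WM).** Let $\|\cdot\|$ be the supremum norm on $[-4n,4n]^n$. Bronshtein's theorem [18] states that uniformly bounded, uniformly Lipschitz convex functions on a fixed cube have $s$-nets in this norm of log-cardinality $O(s^{-n/2})$. So for $0\le j\le K$ we may choose a $16nh_j^2$-net $\mathcal N_j\subset\mathcal U$ with $\log|\mathcal N_j|\le Ch_j^{-n}$. We take $\mathcal N_K=\{0\}$.

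Form a tree by attaching each element of $\mathcal N_{j-1}$ to a nearest element of $\mathcal N_j$, and delete nodes with no descendant at level zero. Any two convex combinations of leaves below one level-$j$ node are within $44nh_j^2$ of each other.

We aggregate along this tree as in algorithmic chaining [19], using the Prod update [20]. A node at level $j\ge1$ has parameters
$$\lambda_j:=\frac{\gamma_j^2\eta}{2C_1h_j^2},\qquad\alpha_j:=\gamma_1+\dots+\gamma_{j-1}+\frac{\gamma_j}2,$$
where $C_1$ is the constant in Lemma 4. Every edge starts with weight one. At each time $t$:

1. Each leaf proposes itself. Each internal node proposes the average of its children's proposals, in proportion to the edge weights. Let $w_t$ be the root's proposal.
2. The seller offers $\mathrm{EPE}(u_t,\eta^2)$, where $u_t:=\sum_kq_kw_t[h_k]$.
3. The buyer's choice determines the scores $G_t$ and $A_t$.
4. For each level-$j$ node with proposal $w$ and each child with proposal $w'$, the edge weight is multiplied by $1+\lambda_j(R(w')-R(w))$, where $R:=G_t+\alpha_jA_t$.

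The first lemma places the scores between the revenue of any competing menu and the revenue actually collected.

**Lemma 3** *(i) Suppose $128n\epsilon\le\eta^2$ and buyer $t$ is $\epsilon$-rational. If $(z,p)$ is a best response at $v_t$ in a menu with surplus function $w\in\mathcal U$, then $p\le G_t(w)$.*

*(ii) Whatever the buyer chooses, $p_t\ge(G_t+A_t)(w_t)-C\eta$.*

**Proof.** For (i), let $y$ be the chosen label and $d:=v_t-y$. The point $(y,\eta)$ is the midpoint of $(v_t,0)$ and $(y-d,2\eta)$. By joint convexity and then Lemma 2(ii),
$$\begin{aligned}2\eta p&\le w[2\eta](v_t)-w(v_t)\\&\le w[2\eta](y+d)+w[2\eta](y-d)-2w[\eta](y)\\&\le\eta\,e(w)+2\eta\,m_1(w).\end{aligned}$$

Part (ii) is trivial if the choice is $(0,0)$, so let the label be $y$. Lemma 1(i) gives
$$u_t[-\eta](y)\ge u_t(y)-(n+1)\eta^2-\eta\bar p(y).$$
Moreover $u_t[-\eta]=\sum_kq_kw_t[h_k-\eta(1-h_k)]$, and $h_k-\eta(1-h_k)\ge h_{k-1}$. Convexity in $h$ and (2) therefore give
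$$\bar p(y)\ge\sum_kq_k(1-h_k)m_k(w_t)-(n+1)\eta\ge\sum_kq_km_k(w_t)-(n+4)\eta .$$
By Lemma 1(ii) with $\tau=\eta^2$, we have $p_t\ge\bar p(y)-C\eta$. By Lemma 2(i),
$$e(w_t)\le\frac{S_y(u_t)}{q_1\eta}\le4n(n+2)\eta.$$
The result follows since $G_t+A_t=\sum_kq_km_k+2e$. □

It remains to solve a full-information problem with linear rewards. Nearby menus can have very different scores, but only when $A$ is large for one of them.

**Lemma 4** *There is a constant $C_1$, depending only on $n$, with the following property. Let $1\le j\le K$, let $\alpha\in[0,1]$, and let $w,w'\in\mathcal U$ satisfy $\|w-w'\|\le44nh_j^2$. For the scores of any round, put $R:=G+\alpha A$ and $\delta:=|R(w)-R(w')|$. Then*
$$\delta\le\frac{C_1h_j^2}{\eta},\qquad\delta^2\le C_1h_j^2\Big(1+\frac{A(w)+A(w')}{\gamma_j\eta}\Big).$$

**Proof.** Write $s:=44nh_j^2$ and $\bar A:=A(w)+A(w')$. The scores evaluate $w$ only in $[-4n,4n]^n$, so
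$$|m_k(w)-m_k(w')|\le4s/h_k,\qquad|e(w)-e(w')|\le4ns/\eta.\tag{3}$$
Now $R$ is a convex combination of the $m_k$ plus $(1+\alpha)e$. Hence $\delta\le20ns/h_1$, which is the first claim.

We have $0\le m_k-m_1\le A/q_k$ and $0\le e+\alpha A\le2A$. So $|R-m_k|\le2A/q_k$, and for every $k$
$$\delta\le4s/h_k+2\bar A/q_k.\tag{4}$$

If $\delta\le8s/h_j$, the second claim is immediate. Otherwise let $k\in\{1,\dots,j\}$ be the least index with $\delta>8s/h_k$. Then (4) gives $\delta\le4\bar A/q_k$. Also $\delta\le20ns/h_k$, by the first claim if $k=1$ and by minimality if $k>1$. Multiplying these bounds and using (2) gives $\delta^2\le80ns\bar A/(\gamma_j\eta)$. □

**Lemma 5** *For every sequence of choices and every $w^*\in\mathcal U$,*
$$\sum_tG_t(w^*)\le\sum_t(G_t+A_t)(w_t)+CT\eta+\frac C\eta\sum_{j=1}^K\frac{h_j^{2-n}}{\gamma_j^2}.$$

**Proof.** Choose a leaf within $16n\eta^2$ of $w^*$. The estimates (3), applied with $s=16n\eta^2$, show that its score $G_t$ is within $C\eta$ of $G_t(w^*)$. Let $w_{t,j}$ be the proposal of its level-$j$ ancestor, so that $w_{t,0}$ is the leaf and $w_{t,K}=w_t$.

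Fix $j\ge1$ and put
$$\delta_t:=(G_t+\alpha_jA_t)(w_{t,j-1})-(G_t+\alpha_jA_t)(w_{t,j}).$$
By Lemma 4, every multiplier in Step 4 lies in $[1/2,3/2]$. By linearity of the scores, Step 4 preserves the total weight of the edges from a node to its children. Hence $\sum_t\log(1+\lambda_j\delta_t)\le\log|\mathcal N_{j-1}|$.

Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and then Lemma 4,
$$\begin{aligned}\sum_t\delta_t&\le\frac{\log|\mathcal N_{j-1}|}{\lambda_j}+\lambda_j\sum_t\delta_t^2\\&\le\frac{Ch_j^{2-n}}{\gamma_j^2\eta}+T\gamma_j\eta+\frac{\gamma_j}2\sum_t\big(A_t(w_{t,j-1})+A_t(w_{t,j})\big).\end{aligned}$$
Define $V_j:=\sum_t\big(G_t+(\gamma_1+\dots+\gamma_j)A_t\big)(w_{t,j})$. By the choice of $\alpha_j$, the last inequality says
$$V_{j-1}\le V_j+\frac{Ch_j^{2-n}}{\gamma_j^2\eta}+T\gamma_j\eta .$$
Sum over $j$, and use $\sum_j\gamma_j\le1$ and $A_t\ge0$. □

**Theorem 1** *Let $n\ge2$, $T\ge1$ and $\epsilon\in[0,1]$. There is a deterministic IC and IR policy, depending only on $n,T,\epsilon$, whose menus have at most $C\min\{T,\epsilon^{-n/2}\}$ lotteries and which has the following property. For every sequence of valuations and choices, and every IC and IR mechanism $(z^*,p^*)$,*
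$$\sum_{t=1}^T\big(p^*(v_t)-p_t\big)\le C\big(T\sqrt\epsilon+L(T)\big)+B,$$
*where $B$ is the number of choices that are not $\epsilon$-rational. The same bound holds for every initial segment of the sum. In particular, for iid $\epsilon$-rational buyers the regret is at most $C(T\sqrt\epsilon+L(T))$.*

**Proof.** Let $\eta$ be the least integer power of two that is at least $\max\{\sqrt{128n\epsilon},\,L(T)/T\}$. IR gives $p^*\le1$, so if $\eta>1/4$ it suffices to offer only $(0,0)$. Otherwise run WM. Its menus have at most $C\eta^{-n}$ entries, as required.

Let $w^*\in\mathcal U$ correspond to the closed convex hull of $(0,0)$ and the lotteries of $(z^*,p^*)$ with nonnegative price. If $p^*(v_t)\ge0$, then $(z^*(v_t),p^*(v_t))$ is a best response in this menu. Lemma 3(i) then gives $p^*(v_t)\le G_t(w^*)$ whenever buyer $t$ is $\epsilon$-rational. This inequality is trivial if $p^*(v_t)<0$. For the other $B$ buyers, use $p^*(v_t)\le1+G_t(w^*)$.

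Lemmas 5 and 3(ii) now give
$$\sum_t\big(p^*(v_t)-p_t\big)\le B+CT\eta+\frac C\eta\sum_{j=1}^K\frac{h_j^{2-n}}{\gamma_j^2}.$$
For $n\ge3$, the last term is at most $C\eta^{1-n}\sum_j2^{-j}j^2(j+1)^2\le CL(T)$. For $n=2$, it is $CK^3/\eta\le CL(T)$, since $K\le C\log(2T)$. Every step applies equally to an initial segment of the rounds. □

The proof uses only that $X\subseteq[-1,1]^n$ has diameter at most $\sqrt n$. It therefore also covers profit with a known constant cost vector in $[0,1]^n$: subtract the costs from the valuations, and each lottery's expected cost from its price.

**Repeat Buyers.** A returning buyer must not gain by influencing later offers. Suppose that valuations are iid, and that the sequence of buyers is fixed and their identities are observed. A buyer's *rank* is their position in the order of first arrivals. Let $r_t$ be the rank of the buyer at time $t$.

**Corollary 1** *There is a randomized policy that is IC and IR over time, in the sense of [1], whose regret against $\epsilon$-rational buyers is at most*
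$$C\Big(T\sqrt\epsilon+\sum_t\frac{L(r_t)}{r_t}\Big).$$
*If $n\ge3$ and each buyer visits at most $k$ times, this is at most $C(T\sqrt\epsilon+k^{1/n}T^{1-1/n})$.*

**Proof.** For each $N=1,2,4,\dots$, run a fresh copy of the policy of Theorem 1, with horizon $N$, on the first visits of ranks $N,\dots,2N-1$. Call this phase $N$.

On a repeat visit, offer a buyer with rank in $[2N,4N)$ a uniformly random menu from phase $N$, with prices multiplied by $1-h$, where $h:=\min\{1,\sqrt\epsilon+L(N)/N\}$. Offer the first buyer only $(0,0)$ on repeat visits.

Every menu shown to a buyer is determined by independent coins and by events preceding that buyer's first choice. Truthful reporting is therefore optimal over time and gives nonnegative surplus.

Summing Theorem 1 over phases bounds the regret on first visits by $C(T\sqrt\epsilon+L(N'))$, where $N'$ is the last phase begun. Moreover $L(N')\le C\sum_{r\le N'}L(r)/r$.

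For repeat visits, let $(z,p)$ be any $\epsilon$-best response at $v$ in an original menu, and let $(z',(1-h)p')$ be any $\epsilon$-best response at $v$ in its discounted version. Adding the two defining inequalities gives $h(p-p')\le2\epsilon$, which is the discount argument of [12]. As $p'\le1$ and $h\ge\sqrt\epsilon$, we get $(1-h)p'\ge p-3h$.

Each valuation is independent of the menu it faces. So a repeat visit earns in expectation at least the average expected revenue of phase $N$, less $3h$. Its regret is thus at most $C(\sqrt\epsilon+L(N)/N)$, and $L(N)/N\le4L(r_t)/r_t$.

For the last assertion, the $t$-th smallest of the $r_t$ is at least $t/k$. □

## 4 LIMITS OF ROBUST LEARNING

Both terms of Theorem 1 are needed, even with iid valuations, randomized policies and infinite menus. Our constructions perturb equal-revenue distributions and use Myerson's payment calculation [21]. The first accumulates small incentive slacks along a chain of types. A related effect drives the gains from relaxing IC in [22].

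**Lemma 6** *For $\epsilon\in(0,1]$ there is a distribution $P$ and an $\epsilon$-rational behaviour under which every IC and IR mechanism earns at most $\mathrm{OPT}(P)-\sqrt\epsilon/24$.*

**Proof.** Let $k:=\lceil1/(2\sqrt\epsilon)\rceil$ and $\Delta:=1/(2k)$, so that $\sqrt\epsilon/3\le\Delta\le\sqrt\epsilon$. For $0\le i\le k$ put $x_i:=1/2+i\Delta$. Let the buyer's type be at least $i$ with probability $1/(2x_i)$.

Type $i$ values its preferred item at $x_i$. This is item 1 for even $i$ and item 2 for odd $i$. It values the other of these two items at $x_i-\Delta^2$, and all remaining items at zero.

If type $i$ pays $x_ia_i-U_i$ for some real numbers $a_i,U_i$, summation by parts shows that the expected revenue is
$$\frac{a_k}2-U_0+\sum_{i<k}\frac{\Delta a_i-(U_{i+1}-U_i)}{2x_{i+1}}.\tag{5}$$

Let type $i$ report $(x_i,x_i,0,\dots,0)$. Truthful surplus is nondecreasing in the valuation, so this report loses at most $\Delta^2\le\epsilon$ in any IC mechanism. Let $a_i$ be the probability that this report receives item 1 or 2, and let $U_i$ be its surplus at the reported values. IC gives $U_{i+1}-U_i\ge\Delta a_i$ and IR gives $U_0\ge0$. By (5), the revenue is at most $1/2$.

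For truthful buyers, let lottery $i$ give type $i$'s preferred item with probability $a_i:=x_i$ at price $x_i^2-U_i$, where
$$U_i:=(x_i^2-x_0^2)/2-i\Delta^2 .$$
Then $U_0=0$ and $U_{i+1}-U_i=\Delta x_i-\Delta^2/2\ge0$, so IR holds. With $m:=i-j$, the loss to type $i$ from taking lottery $j$ is
$$\Delta^2\big(m^2/2-m+x_j\mathbf 1\{m\text{ odd}\}\big)\ge0,$$
where the case $m=1$ uses $x_j\ge1/2$. So IC holds. By (5), $\mathrm{OPT}(P)\ge1/2+k\Delta^2/4=1/2+\Delta/8$. □

**Theorem 2** *Let $n\ge2$, $T\ge1$ and $\epsilon\in[0,1]$, and let each buyer come once. Every policy has regret at least $c(T\sqrt\epsilon+T^{1-1/n})$ for some distribution and some $\epsilon$-rational behaviour.*

**Proof.** By Lemma 6, it suffices to prove the bound $cT^{1-1/n}$ for truthful buyers.

*Two items.* Let $v=(1,0)$ with probability $1/2\pm\delta$ and $v=(1/2,0)$ otherwise, where $\delta:=1/(8\sqrt T)$. If the low type receives item 1 with probability $a$, then IC and IR bound the revenue by $1/2\pm(1-a)\delta$. The regrets in that round are therefore at least $a\delta$ and $(1-a)\delta$ respectively. By Pinsker's inequality, the two laws of the history are within total variation $1/2$. So the two expected regrets sum to at least $\delta/2$ in each round.

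*Three or more items.* Let $\bar P$ be the law of $x\theta$. Here $x\in[1/2,1]$ satisfies $\mathbb P(x\ge s)=1/(2s)$, and independently $\theta$ is uniform on $\{1\}\times[0,1]^{n-1}$.

For an IC mechanism with surplus $u$, the envelope formula reads $u(x\theta)=u(\theta/2)+\int_{1/2}^x\theta\cdot z(s\theta)\,ds$. Integrating over $x$ gives
$$\mathbb E[p(x\theta)\mid\theta]=\tfrac12\,\theta\cdot z(\theta)-u(\theta/2).\tag{6}$$
Hence $\mathrm{OPT}(\bar P)\le1/2$.

A nonnegative convex function $u$ on $X$ with subgradients $z(v)\in Z$ defines an IC and IR mechanism with price $v\cdot z(v)-u(v)$. Writing $v^{(1)}$ for the first coordinate, consider
$$u_0(v):=\max\Big\{0,\ v^{(1)}-\tfrac34,\ \tfrac12\big(v^{(1)}-\tfrac34\big)+\frac{|v|^2}{16n}\Big\}.$$
It has zero surplus when $v^{(1)}=1/2$ and allocates item 1 surely when $v^{(1)}=1$. By (6), it earns exactly $1/2$ from $\bar P$.

Fix a small cube $Q$ around $(3/4,3/8,\dots,3/8)$. On $Q$, the function $u_0$ is positive and strongly convex, its gradient lies in the interior of $Z$, and $\bar P$ has density between $1/2$ and $2^n$. Divide $Q$ into $J$ equal cubes, where $J$ is an $n$-th power. Their side $\ell$ is a constant multiple of $J^{-1/n}$.

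Fix a smooth function $\phi$ with compact support in $(0,1)^n$ that equals the first coordinate on $[1/4,3/4]^n$. On the cube with lower corner $o$, add $\pm c_0\ell^2\phi((v-o)/\ell)$ to $u_0$. For a small constant $c_0$, every choice of signs gives an IC and IR mechanism. On the central part of each cube, the price changes in absolute value by at least $c_0(\ell/2-\ell^2)\ge c\ell$.

Draw $J$ independent points from $\bar P$, and let $P$ be their empirical distribution. Choose each sign so that the total price change over the points in its cube is nonnegative. For $Q$ small enough, each cube has mass at most $1/(2J)$, and its central part has mass at least $c/J$. So with probability at least $c$, a given cube contains exactly one point and that point is central. Consequently, for a constant $c_1>0$,
$$\mathbb E\,\mathrm{OPT}(P)\ge\tfrac12+c_1J^{-1/n}.\tag{7}$$

Generate the buyers by drawing indices uniformly from $\{1,\dots,J\}$, and reveal past indices and valuations to the seller. Suppose $N\le T$ distinct indices have appeared. The next valuation is each of these $N$ points with probability $1/J$, and is otherwise a fresh draw from $\bar P$.

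Given the indices, the $N$ points are iid from $\bar P$. On such a sample, the policy of Theorem 1 with $\epsilon=0$ earns at most $N/2$ in expectation. By that theorem, the best mechanism in hindsight earns at most $N/2+CN^{1-1/n}$ from the sample in expectation. So any policy's expected revenue in any round is at most
$$\tfrac12+CT^{1-1/n}/J.\tag{8}$$

Choose $J\in[\Lambda T,2^n\Lambda T]$. The difference between (7) and (8) is at least $(c_1\Lambda^{-1/n}/2-C/\Lambda)T^{-1/n}$, which is at least $cT^{-1/n}$ for a large constant $\Lambda$. Sum over rounds and fix a realization of $P$ whose regret is at least the average. □

Finally, tuning the mixing weight of HM cannot achieve the rate of Theorem 1. Recall that HM replaces the myopic mechanism $(z,p)$ by the allocation $(1-\kappa)z(v)+\kappa v$ and the price $(1-\kappa)p(v)+\kappa|v|^2/2$.

**Lemma 7** *For $\epsilon\in(0,1]$ there is a prior, and a distribution of prior probability $1/2$, for which HM with any $\kappa\in[0,1]$ has regret at least $T\epsilon^{1/3}/4$ against some $\epsilon$-rational behaviour.*

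**Proof.** Let $d:=\epsilon^{1/3}/4$, and let only item 1 have value. Under the prior, either all buyers have value $1/2$ or all have value $1/2+d$, with equal probability. Suppose the latter is true.

If $\kappa d^2/2\le\epsilon$, let every buyer report $1/2$. The myopic mechanism then always sells the item at price $1/2$ to both values. The false report loses $\kappa d^2/2\le\epsilon$, and the seller loses at least $d$ per round.

Otherwise $\kappa>32\epsilon^{1/3}$. A truthful buyer with value $x=1/2+d$ pays at most $(1-\kappa)x+\kappa x^2/2\le x-3\kappa/8$, so again the loss per round is at least $d$. □

## 5 CONCLUSIONS

Learning by lottery can be made robust at the smallest possible order of cost. For three or more items, the minimax regret against $\epsilon$-rational buyers is $\Theta(T\sqrt\epsilon+T^{1-1/n})$. The first term is unavoidable even when the distribution is known, and the second even when buyers are truthful. Facing both difficulties together costs only their sum, up to a constant.

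Several questions remain open. For two items our bounds differ by a factor $\log^{3/2}T$ in the learning term. For one item the two-item upper bound applies, but we do not claim that it is tight. The bound for repeat buyers has the same order as Theorem 1 when visits are bounded, and may be improvable otherwise. WM needs an upper bound on $\epsilon$ for most buyers, its tree is exponentially large, and its analysis does not cover objectives that give weight to buyer surplus.
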